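# The strength of Dantzig–Wolfe reformulations for the stable set problem between the two extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lübbecke and Witt proved that a Dantzig–Wolfe reformulation of the edge formulation for the stable set problem yields the integer hull exactly when all odd induced cycles are convexified. We prove a quantitative version for every graph and every set of convexified edges. If the half-integral points of the relaxation have relative integrality gap $\eta$, then the whole relaxation has relative gap between $\eta$ and $5\eta^{1/3}$, whatever the size of the graph. Their theorem is the case $\eta=0$. We apply this to reformulations they proposed. Convexifying all odd induced cycles of length at most $k$ makes the worst-case gap on $n$-node graphs tend to zero if and only if $k/\ln n\to\infty$. For set packing, we characterize the reformulations that yield the integer hull for every subset of their linking constraints.

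*Keywords:* Dantzig–Wolfe reformulation, stable set problem, integrality gap, odd induced cycles, randomized rounding

## 1. Introduction

Take a bounded integer program with constraints indexed by $I$, integer hull $P_{IP}$, and linear programming (LP) relaxation $P_{LP}$. A Dantzig–Wolfe reformulation replaces the constraints in some $I'\subseteq I$ by the convex hull of their integer solutions. The remaining *linking* constraints are kept. The resulting polytope satisfies

$$P_{IP}\subseteq P_{DW}(I')\subseteq P_{LP},$$

and it gives the same bound as Lagrangian relaxation of the linking constraints [1]. We ask how far it can be from $P_{IP}$.

For the edge formulation of the stable set problem, Lübbecke and Witt [2] determined when either inclusion is an equality. Their main theorem says that the integer hull is obtained if and only if every odd induced cycle is convexified. Witt, Lübbecke, and Reed [3] gave another proof through odd pairs. Neither result bounds the gap once a single such cycle is missed. The reformulations between the extremes are left open in [2, Section 7], where it is suggested that convexifying only the short odd induced cycles may be provably strong.

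Quantitative results are known when no edge is convexified. The relaxation then has half-integral vertices [4], and its gap is determined by the fractional chromatic number; see Singh [5] for the node covering version. Moreover, graphs without short odd cycles are nearly bipartite [6]. These arguments do not carry over to Dantzig–Wolfe relaxations. Their vertices need not be half-integral, and the convexified subgraph may be far from bipartite.

Our main result is that the half-integral points still control the relaxation. If their relative gap is $\eta$, then

$$\eta\ \le\ \text{relative gap of the relaxation}\ \le\ 5\eta^{1/3}$$

(Theorem 3). The statement $\eta=0$ is equivalent to the cycle condition of [2]. We do not know the best exponent, but we show that no bound linear in $\eta$ holds. If all odd induced cycles of length at most $k$ are convexified, we obtain a gap of $O((\ln n/k)^{1/3})$, and $\ln n$ is the exact order of the threshold for a vanishing worst-case gap (Theorems 5 and 6). We close with results for node covering and set packing.

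## 2. The stable set problem

Let $G=(V,E)$ be a simple graph with $n\ge1$ nodes, let $E'\subseteq E$, and put $G':=(V,E')$. Write $\mathbf 1_U$ for the incidence vector of $U\subseteq V$, and $\mathrm{STAB}(G)$ for the convex hull of the incidence vectors of stable sets. Convexifying $E'$ gives

$$\mathrm{DW}(G,G'):=\{x\in \mathrm{STAB}(G') : x_u+x_v\le 1\ \ \forall uv\in E\}.$$

An odd induced cycle of $G$, possibly a triangle, is *uncovered* if one of its edges is not in $E'$. The following is the theorem we strengthen. Our proofs do not use it.

**Theorem 1** ([2, Theorem 7]). *We have $\mathrm{DW}(G,G')=\mathrm{STAB}(G)$ if and only if there is no uncovered cycle.*

We measure strength by

$$\rho:=\min\{\lambda\ge1:\mathrm{DW}(G,G')\subseteq\lambda\,\mathrm{STAB}(G)\},\qquad \operatorname{gap}(G,G'):=1-1/\rho .$$

Both polytopes are down-monotone in $\mathbb R^V_{\ge0}$. Hence $\rho$ is the largest ratio of the Dantzig–Wolfe bound to the maximum weight of a stable set, over all nonzero weights $w\ge0$. Down-monotonicity also gives the following criterion.

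**Rounding criterion.** If for each $x\in\mathrm{DW}(G,G')$ there is a random stable set $R$ of $G$ with $\Pr[v\in R]\ge(1-\delta)x_v$ for all $v$, then $\operatorname{gap}(G,G')\le\delta$.

The fractional chromatic number $\chi_f(H)$ of a graph $H$ is the least $\lambda\ge0$ with $\mathbf 1\in\lambda\,\mathrm{STAB}(H)$. Let $\mathcal U$ be the family of all $U\subseteq V$ for which $G'[U]$ is bipartite, and define

$$\beta:=\max\Big\{1,\ \max_{U\in\mathcal U}\tfrac12\chi_f(G[U])\Big\},\qquad \eta:=1-1/\beta .$$

These are the analogues of $\rho$ and the gap for half-integral points. Indeed, $\frac12\mathbf 1_U\in\mathrm{DW}(G,G')$ for all $U\in\mathcal U$. Conversely, consider a half-integral point of $\mathrm{DW}(G,G')$. Its nodes of value $1$ are isolated in the support. Its nodes of value $\frac12$ form a member of $\mathcal U$, by the odd cycle inequalities for $G'$.

**Lemma 1.** *An odd induced cycle of $G$ is uncovered if and only if its node set is in $\mathcal U$. If $U\in\mathcal U$, then every shortest odd cycle of $G[U]$ is uncovered. In particular, $\eta=0$ if and only if there is no uncovered cycle.*

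**Proof.** The nodes of an odd induced cycle induce in $G'$ either the whole cycle or a union of paths. This gives the first claim. The second follows because shortest odd cycles are induced and $\mathcal U$ is closed under taking subsets. For the third, recall that $\chi_f(H)\le2$ exactly when $H$ is bipartite. □

## 3. Nearly strongest possible Dantzig–Wolfe reformulations

### 3.1. Necessary condition and a first upper bound

A small gap requires $\beta$ to be close to $1$. Conversely, $\beta$ determines $\rho$ up to a constant factor.

**Theorem 2.** *For all $G$ and $G'$ we have $\beta\le\rho\le(4\beta+1)/3$.*

**Proof.** The points $\frac12\mathbf 1_U$ with $U\in\mathcal U$ give the lower bound.

Let $x\in\mathrm{DW}(G,G')$, and let $S,S'$ be independent random stable sets of $G'$ with marginals $x$. Since $S\cup S'\in\mathcal U$, its incidence vector lies in $2\beta\,\mathrm{STAB}(G)$. So does its expectation $z$, where $z_v=2x_v-x_v^2$. The set $T:=\{v:x_v>\frac12\}$ is stable in $G$. The difference $\frac23z_v-x_v=\frac13x_v(1-2x_v)$ is nonnegative outside $T$ and at least $-\frac13$ on $T$. Thus $x\le\frac23z+\frac13\mathbf 1_T$, which proves the upper bound. □

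### 3.2. Sufficient condition

For $\beta=1$, Theorem 2 only gives $\rho\le5/3$. To do better, we recombine pairs of stable sets of $G'$ over many rounds. Exchanges between two stable sets also appear in [2, Theorem 5].

The difficulty is that a node may have many linking constraints. Even if each is rarely violated, the node may almost always lie in a violated one. We therefore attach labels to the nodes, so that each node can decide from its own label whether to leave the set.

For each $U\in\mathcal U$, fix a distribution of disjoint sets $A,B\subseteq U$ such that $A$ is stable in $G$ and

$$\Pr[v\in A]=\Pr[v\in B]=\frac1{2\beta}\qquad\forall v\in U. \tag{1}$$

Such an $A$ exists because $\frac1{2\beta}\mathbf 1_U\in\mathrm{STAB}(G)$. To obtain $B$, select each node of $U\setminus A$ with probability $1/(2\beta-1)$. The set $B$ need not be stable.

Given $y\in\mathrm{STAB}(G')$, we define random labelings $h_s:V\to\mathbb Z_{\ge0}$. Let $h_0$ be the incidence vector of a random stable set of $G'$ with marginals $y$. We generate $h_{s+1}$ as follows.

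1. Draw two independent copies $h,h'$ of $h_s$, and let $U$ be the union of their supports.
2. Draw $A,B$ from the distribution fixed for $U$.
3. If $v\in A$, let $h_{s+1}(v)$ be the smallest positive number among $h(v),h'(v)$.
4. If $v\in B$ and both $h(v),h'(v)$ are positive, let $h_{s+1}(v):=1+\max\{h(v),h'(v)\}$.
5. Give all other nodes the label $0$.

The next lemma shows that $U\in\mathcal U$ in step 1. It also shows that a violated edge forces large labels.

**Lemma 2.** *The support of $h_s$ is stable in $G'$. If it contains both ends of an edge $uv\in E$, then $h_s(u)+h_s(v)\ge s+2$.*

**Proof.** Both claims hold for $s=0$. Suppose they hold for $s$, and let both ends of $uv\in E$ lie in the support of $h_{s+1}$. Since $A$ is stable in $G$, one end, say $u$, was labeled in step 4. So $u$ lies in the supports of both $h$ and $h'$. For one of the two copies, say $h$, we have $0<h(v)\le h_{s+1}(v)$. The support of $h$ then contains $u$ and $v$. By induction, $uv\notin E'$ and

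$$h_{s+1}(u)+h_{s+1}(v)\ge 1+h(u)+h(v)\ge s+3.\qquad\square$$

We now show that the label of $v$ rarely exceeds $sy_v$ by much. The recursion at a single node resembles the hipster random walks of Addario-Berry et al. [7], which are related to Burgers' equation. The exponential substitution below is a discrete form of the classical Hopf–Cole transformation for that equation. We write $a_+:=\max\{a,0\}$.

**Lemma 3.** *Let $v\in V$, and let $Z_s$ be binomial with parameters $s$ and $y_v$. Then $\Pr[h_s(v)>0]=\beta^{-s}y_v$. Moreover, for every integer $k\ge0$, the quantity $M_s(k):=\mathbb E\,(h_s(v)-k)_+$ satisfies*

$$e^{-4M_s(k)}\ge\Pr[Z_s<k]. \tag{2}$$

**Proof.** In one round, put $a:=h(v)$, $b:=h'(v)$, and $c:=\max\{a,b\}$. Let $J$ be the indicator of the event that both $a$ and $b$ are positive. By (1), every function $\varphi$ with $\varphi(0)=0$ satisfies

$$\mathbb E[\varphi(h_{s+1}(v))\mid h,h']=\frac{\varphi(a)+\varphi(b)+J\cdot(\varphi(c+1)-\varphi(c))}{2\beta}. \tag{3}$$

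Let $p_s:=\Pr[h_s(v)>0]$. Taking for $\varphi$ the indicator of the positive integers gives $p_{s+1}=p_s/\beta$. This proves the first claim.

Inequality (2) is trivial for $k=0$. It holds for $s=0$ and $k\ge1$ because $M_0(k)=0$. For the induction step, let $k\ge1$ and put

$$m:=\Pr[h_s(v)\ge k]=M_s(k-1)-M_s(k).$$

The event that $J=1$ and $c\ge k$ has probability $p_s^2-(p_s-m)^2=2p_sm-m^2$. Apply (3) with $\varphi(a)=(a-k)_+$. Since $\beta\ge1$ and $p_s\le y_v$, we get

$$M_{s+1}(k)=\frac1\beta\Big(M_s(k)+p_sm-\frac{m^2}2\Big)\le M_s(k)+y_vm-\frac{m^2}2 .$$

Hoeffding's lemma [8] states that $1-p+pe^{\lambda}\le e^{\lambda p+\lambda^2/8}$ for $p\in[0,1]$ and real $\lambda$. With $p=y_v$ and $\lambda=-4m$, it yields

$$\begin{aligned}
e^{-4M_{s+1}(k)}&\ge e^{-4M_s(k)}\big(1-y_v+y_ve^{-4m}\big)\\
&=(1-y_v)e^{-4M_s(k)}+y_ve^{-4M_s(k-1)}\\
&\ge(1-y_v)\Pr[Z_s<k]+y_v\Pr[Z_s<k-1]\\
&=\Pr[Z_{s+1}<k].\qquad\square
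\end{aligned}$$

The two lemmas combine to give our main result.

**Theorem 3.** *For every graph $G=(V,E)$ and every $G'=(V,E')$ with $E'\subseteq E$,*

$$\eta\le\operatorname{gap}(G,G')\le5\eta^{1/3}.$$

**Proof.** The lower bound is part of Theorem 2. For the upper bound, let $x\in\mathrm{DW}(G,G')$ and let $t\ge10$ be an integer. Run $t$ rounds starting from $y:=(1-3/\sqrt t)\,x$. Define

$$\theta_v:=ty_v+\tfrac32\sqrt t+1,\qquad R:=\{v\in V:0<h_t(v)<\theta_v\}.$$

For every $uv\in E$ we have $\theta_u+\theta_v\le(t-3\sqrt t)+3\sqrt t+2=t+2$. By Lemma 2, the set $R$ is stable in $G$.

Fix $v$ and put $k:=\lceil ty_v+\sqrt t\rceil$. The variance of $Z_t$ is at most $ty_v$, so the one-sided Chebyshev inequality gives

$$\Pr[Z_t<k]\ge\frac{t}{t+ty_v}=\frac1{1+y_v}.$$

By (2), we have $M_t(k)\le\frac14\ln(1+y_v)\le y_v/4$. Since $\theta_v-k\ge\sqrt t/2$, Markov's inequality shows that $\Pr[h_t(v)\ge\theta_v]\le y_v/(2\sqrt t)$. Using $\beta^{-t}=(1-\eta)^t\ge1-t\eta$, we obtain

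$$\Pr[v\in R]\ge y_v\Big(\beta^{-t}-\frac1{2\sqrt t}\Big)\ge x_v\Big(1-t\eta-\frac7{2\sqrt t}\Big).$$

The rounding criterion therefore gives

$$\operatorname{gap}(G,G')\le t\eta+\frac7{2\sqrt t}\qquad\forall t\ge10. \tag{4}$$

If $\eta=0$, let $t\to\infty$. If $\eta\ge1/125$, the claim is trivial. Otherwise take $t:=\lceil\eta^{-2/3}\rceil$. The right-hand side of (4) is then at most $\eta+\frac92\eta^{1/3}\le5\eta^{1/3}$. □

By Lemma 1, Theorem 3 contains both directions of Theorem 1. If each node has few linking constraints, we get a better rate without using the values of the labels.

**Theorem 4.** *Suppose that $\eta>0$ and that each node lies in at most $\Delta$ edges of $E\setminus E'$. Then*

$$\operatorname{gap}(G,G')\le4\sqrt{\eta\ln(e\Delta/\eta)}.$$

**Proof.** Put $L:=\ln(e\Delta/\eta)\ge1$, $\varepsilon:=\sqrt{\eta L}$, and $t:=\lceil\sqrt{L/\eta}\,\rceil$. We may assume $\varepsilon<1$. Given $x\in\mathrm{DW}(G,G')$, start the process from $y:=(1-\varepsilon)x$.

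Fix $uv\in E\setminus E'$. Let $q_s$ and $o_s$ be the probabilities that the support of $h_s$ contains both ends and exactly one end, respectively. Lemma 3 gives $q_s+o_s\le y_u+y_v\le1-\varepsilon$.

Both ends can survive a round in only two ways. Either both copies contain both ends, or one copy contains both and the other exactly one. In the second case, the end occurring only once must be in $A$, which has probability at most $\frac12$. Hence

$$q_{s+1}\le q_s^2+q_so_s\le(1-\varepsilon)q_s,$$

and so $q_t\le y_ve^{-\varepsilon t}\le y_v\eta/\Delta$.

Remove from the support of $h_t$ both ends of every edge it contains. Each node $v$ remains with probability at least $y_v(1-t\eta-\eta)$. The gap is thus at most $\varepsilon+t\eta+\eta\le2\varepsilon+2\eta\le4\varepsilon$. □

### 3.3. Limits of the bounds

If $E'=\emptyset$, half-integrality gives $\rho=\beta$. This equality fails in general, both for large and for small gaps.

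**Proposition 1.** *There is a sequence of pairs $(G,G')$ with $\beta\to\infty$ and $\rho/\beta\to4/3$. Thus the factor $4/3$ in Theorem 2 is best possible.*

**Proof.** Ellis and Lifshitz [9, Theorem 3] proved the following for some constant $C$. If $m\ge2k+Ck^{2/3}$, then a union of two intersecting families of $k$-subsets of an $m$-set has at most $\binom mk-\binom{m-2}k$ members.

Take $m:=\lceil2k+Ck^{2/3}\rceil$ and let $k\to\infty$. Let $V$ consist of the $k$-subsets, let $G'$ join disjoint sets, and let $G$ be complete. The cited theorem gives $\beta\le(\frac38+o(1))n$. For each of the $m$ elements, the sets containing it form a stable set of $G'$. Averaging these shows that $\frac km\mathbf 1\in\mathrm{DW}(G,G')$, so $\rho\ge(\frac12-o(1))n$. Theorem 2 completes the proof. □

**Proposition 2.** *For every integer $d\ge1$ there is a pair $(G,G')$ with $\eta\le2^{-d-1}$ and $\operatorname{gap}(G,G')\ge d\,2^{-d}/5$. Thus the gap is not $O(\eta)$.*

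**Proof.** Put $r:=2^d$. We build weighted graphs $G_0,\dots,G_d$ whose nodes are either *core nodes* or *links*. The graph $G_0$ is one core node of weight $1$.

For $G_i$, take $2r$ copies of $G_{i-1}$, with cores $K_1,\dots,K_{2r}$. Add core nodes $a,b$ and a link $u$, each of weight $r^{i-1}$. Put $K_0:=\{a\}$ and $K_{2r+1}:=\{b\}$. Join consecutive blocks completely in the cyclic order $\{u\},K_0,\dots,K_{2r+1}$. The graph $G_i'$ contains all edges except the edges $ub$ of all levels. The links form a stable set of weight $L_i=2rL_{i-1}+r^{i-1}=(2^i-1)r^{i-1}$.

*The value of $\eta$.* We show by induction that $G_i[U]$ maps homomorphically to the cycle $C_{2r+3}$ whenever $G_i'[U]$ is bipartite. Map $u,a,b$ to their positions in the cyclic order, and consider the $j$th copy.

- If $U$ misses $K_{j-1}\cup K_{j+1}$, the part of $U$ in this copy has no other neighbors in $U$. Map it by induction.
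- Otherwise $U\cap K_j$ is stable, since $G_i'[U]$ has no triangle. Map $U\cap K_j$ to the position of $K_j$, and the links of the copy to an adjacent position.

Since $\chi_f(C_{2r+3})=(2r+3)/(r+1)$, we get $\eta\le1/(2r+3)$.

*Integer solutions.* Every stable set of $G_i$ has weight at most $L_i+r^i$. Indeed, its weight in a copy is at most $L_{i-1}$ if it misses the core, and at most $L_{i-1}+r^{i-1}$ otherwise, by induction. It meets at most $r+1$ of the $2r+3$ blocks. Its total weight is therefore at most $2rL_{i-1}+(r+1)r^{i-1}=L_i+r^i$.

*A fractional solution.* Let $x^0:=1$, and let $x^i$ be the average of two points of $\mathrm{STAB}(G_i')$. The first takes $a$, the vector $x^{i-1}$ in the even copies, and all links in the odd copies. The second takes $b$ and $u$, the vector $x^{i-1}$ in the odd copies, and all links in the even copies. By induction $x^i\in\mathrm{DW}(G_i,G_i')$. Its weight satisfies $f_i=rf_{i-1}+rL_{i-1}+\frac32r^{i-1}$, which gives

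$$f_i=L_i+r^i+\tfrac i2r^{i-1}.$$

As $L_d\le r^d$, the gap of $(G_d,G_d')$ is at least $d/(4r+d)\ge d/(5r)$. □

## 4. Convexifying the short odd induced cycles

We turn to the reformulations proposed in [2]. Throughout this section $r$ is a positive integer, and the short cycles are those of length at most $2r-1$.

### 4.1. Upper bounds

By Lemma 1, it suffices to study graphs without short odd cycles. The next lemma is a standard application of the random partition of Calinescu, Karloff, and Rabani [10]. Its second estimate follows Mendel and Naor [11].

**Lemma 4.** *Let $H$ have no odd cycle of length at most $2r-1$, and let $W$ be a set of at most $\tau$ nodes, $\tau\ge1$, whose deletion makes $H$ bipartite. There is a random set $Y$ such that $H[Y]$ is bipartite and $\Pr[v\in Y]\ge1-(1+\ln\tau)/r$ for every node $v$. If $W=V(H)$, then also $\Pr[v\in Y]\ge\tau^{-1/r}$.*

**Proof.** Choose a radius $j\in\{1,\dots,r\}$ and an ordering of $W$, uniformly and independently. The *center* of $v$ is the first node of $W$ within distance $j$ of $v$, if there is one. Let $Y$ consist of all nodes except those at distance exactly $j$ from their center.

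Suppose that $u,v\in Y$ are adjacent and that $u$ has center $c$. Then $c$ is within distance $j$ of $v$, so $v$ has a center no later than $c$. By symmetry the two centers agree. Hence each component of $H[Y]$ either avoids $W$ or lies in a ball of radius $r-1$. Such a ball is bipartite, since an edge inside a distance layer would give an odd closed walk of length at most $2r-1$.

Let $b_j$ count the nodes of $W$ within distance $j$ of $v$. Given $j$, the probability that $v\notin Y$ is $(b_j-b_{j-1})/b_j$, read as $0$ if $b_j=0$. These $r$ numbers sum to at most $\sum_{i=1}^{|W|}1/i\le1+\ln\tau$. If $W=V(H)$, then $b_0=1$, and the arithmetic–geometric mean inequality gives

$$\Pr[v\in Y]=\frac1r\sum_{j=1}^r\frac{b_{j-1}}{b_j}\ge b_r^{-1/r}\ge\tau^{-1/r}.\qquad\square$$

**Theorem 5.** *Suppose that $G'$ contains all odd induced cycles of $G$ of length at most $2r-1$. Suppose also that some set of at most $\tau$ nodes, $\tau\ge1$, meets every uncovered cycle. Then*

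$$\operatorname{gap}(G,G')\le5\Big(\frac{1+\ln\tau}r\Big)^{1/3}\qquad\text{and}\qquad\rho\le\frac{4n^{1/r}+1}3 .$$

**Proof.** Let $U\in\mathcal U$. By Lemma 1, we may apply Lemma 4 to $G[U]$, taking for $W$ either the given nodes that lie in $U$ or all of $U$. A uniformly chosen side of a bipartition of $G[Y]$ is stable and contains $v$ with probability $\frac12\Pr[v\in Y]$. It follows that $\eta\le(1+\ln\tau)/r$ and $\beta\le n^{1/r}$. Now apply Theorems 3 and 2. □

We can always take $\tau=n$. If $E'\ne E$, we can also take $\tau=|E\setminus E'|$, so the first bound depends only on $r$ and the number of linking constraints. Using Theorem 4 in place of Theorem 3 gives a gap of $O(\ln n/\sqrt r)$. Here we use that the bound in Theorem 4 increases with $\eta$, and that $r\le n$ unless the gap is zero.

### 4.2. The threshold

Let $\rho(n,r)$ be the largest value of $\rho$ over all pairs $(G,G')$ with at most $n$ nodes and no uncovered cycle of length at most $2r-1$. For lower bounds we use graphs with no short odd cycle, so that $E'=\emptyset$ is allowed. They come from the deletion argument of Erdős [12], which we repeat to obtain uniform constants. We write $\alpha$ for the stability number.

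**Lemma 5.** *Let $d\ge e^{10}$, and let $g\ge1$ and $m\ge d^{2g}$ be integers. There is a graph $H$ with $N\in[m/2,m]$ nodes, at most $4dm$ edges, no odd cycle of length at most $2g-1$, and $\alpha(H)\le N/(2\sqrt d)$.*

**Proof.** On $m$ nodes, choose each edge independently with probability $d/m$. The expected number of cycles of length at most $2g-1$ is at most $d^{2g}/6\le m/6$. So there are more than $m/2$ of them with probability at most $1/3$. There are more than $4dm$ edges with probability at most $1/8$. For $s:=\lceil2m\ln d/d\rceil+1$, a stable set of size $s$ exists with probability at most

$$\Big(\frac{em}s\,e^{-d(s-1)/(2m)}\Big)^s\le\Big(\frac e{2\ln d}\Big)^s<\frac12 .$$

Choose a graph avoiding all three events, and delete a node from each short cycle. Then $\alpha(H)\le3m\ln d/d\le N/(2\sqrt d)$, because $12\ln d\le\sqrt d$. □

**Theorem 6.** *There is a constant $c>0$ such that $\rho(n,r)\ge n^{c/r}$ for all sufficiently large $n$ and all $r\le\sqrt n$. For $r=r(n)$ and $n\to\infty$, the following hold.*

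1. *$\rho(n,r)\to1$ if and only if $r/\ln n\to\infty$.*
2. *$\rho(n,r)$ is bounded if and only if $r=\Omega(\ln n)$.*
3. *If $r=O(\ln n)$, then $\rho(n,r)=n^{\Theta(1/r)}$.*

**Proof.** We use $E'=\emptyset$, unit weights, and the point $\frac12\mathbf 1$. If $r\le(\ln n)/20$, Lemma 5 with $m=n$, $g=r$, and $d=n^{1/(2r)}$ gives $\rho(n,r)\ge n^{1/(4r)}$.

Otherwise, apply Lemma 5 with $d=e^{10}$, $m=\lfloor n^{1/3}\rfloor$, and $g=\lfloor(\ln m)/20\rfloor$. Insert $2j$ new nodes into each edge of $H$, where $j:=\lceil r/g\rceil=O(r/\ln n)$. The new graph has $O(n^{5/6})$ nodes, and its odd cycles have length at least $(2g+1)(2j+1)>2r$. Inserting two nodes into an edge raises the stability number by exactly one [13]. Since $\alpha(H)\le N/4$ and $|E(H)|\le8dN$,

$$\rho(n,r)\ge\frac{N/2+j|E(H)|}{N/4+j|E(H)|}\ge1+\frac1{1+32dj}=1+\Omega\Big(\frac{\ln n}r\Big).$$

As $(\ln n)/r<20$, this is at least $n^{c/r}$ for a suitable $c$.

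The three statements follow from this lower bound, applied along subsequences where needed, and from Theorem 5 with $\tau=n$. □

## 5. Dantzig–Wolfe reformulations for related problems

### 5.1. The clique and the node covering problem

Our bounds transfer to the clique problem by complementing the graph. Node covering needs an argument, because the map $x\mapsto\mathbf 1-x$ does not preserve ratios.

Let $\kappa\ge1$ be the least number such that, for all $w\ge0$ and all $y\in\mathbf 1-\mathrm{DW}(G,G')$, some node cover has weight at most $\kappa\,w^Ty$. For $E'=\emptyset\ne E$, Singh [5] proved $\kappa=2-2/\chi_f(G)$, which equals $1+\eta$. The lower bound below uses his choice of weights.

**Corollary 1.** *For all $G$ and $G'$ we have $1+\eta\le\kappa\le1+\operatorname{gap}(G,G')\le1+5\eta^{1/3}$.*

**Proof.** For the lower bound, assume $\beta>1$ and let $U\in\mathcal U$ attain $\beta$. By LP duality there are weights $w\ge0$, supported on $U$, with total weight $2\beta$ and weight at most $1$ on each stable set. Every cover then has weight at least $2\beta-1$, while $\mathbf 1-\frac12\mathbf 1_U$ has weight $\beta$.

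For the upper bound, fix $w$ and $y$. Let $y^*$ be a half-integral optimal solution of the ordinary node covering LP [4], with level sets $V_0,V_{1/2},V_1$. All neighbors of $V_0$ lie in $V_1$. Let $z$ and $z'$ be the costs of $y$ on $V_{1/2}$ and on $V_0\cup V_1$, respectively.

The point $y^*$ stays feasible if we replace it by $y$ on $V_{1/2}$. It also stays feasible if we instead replace it by $(y+y^*)/2$ on $V_0\cup V_1$. Optimality thus gives $z\ge w(V_{1/2})/2$ and $z'\ge w(V_1)$.

Put $\delta:=\operatorname{gap}(G,G')$. Restricting $\mathbf 1-y$ to $V_{1/2}$ shows that some stable set $R\subseteq V_{1/2}$ has weight at least $(1-\delta)(w(V_{1/2})-z)$. The cover $V_1\cup(V_{1/2}\setminus R)$ has weight at most

$$z'+z+\delta\,(w(V_{1/2})-z)\le(1+\delta)\,w^Ty.\qquad\square$$

### 5.2. The set packing problem

Now let $G'$ be the conflict graph of the convexified rows of a set packing problem, and define $\mathcal U$ as before. Let $\mathcal Q$ be the family of supports of the linking rows, which may have any size. The Dantzig–Wolfe polytope is

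$$P(\mathcal Q):=\Big\{x\in\mathrm{STAB}(G'):\sum_{v\in Q}x_v\le1\ \ \forall Q\in\mathcal Q\Big\}.$$

Call $U\in\mathcal U$ an *obstruction* if $|U|\ge3$ is odd and $U$ has a cyclic order in which each consecutive pair is an edge of $G'$ or equals $Q\cap U$ for some $Q\in\mathcal Q$.

A $0/1$ matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. Berge [14] proved that the columns of a balanced matrix can be colored with two colors so that each row with at least two ones sees both. We combine this with the classical recoloring argument for balanced matrices.

**Theorem 7.** *The polytope $P(\mathcal Q_0)$ is integral for every $\mathcal Q_0\subseteq\mathcal Q$ if and only if there is no obstruction.*

**Proof.** Given an obstruction $U$, let $\mathcal Q_0$ consist of the rows used in its cyclic order. Then $\frac12\mathbf 1_U\in P(\mathcal Q_0)$, but every integer point of $P(\mathcal Q_0)$ selects at most $(|U|-1)/2$ nodes of $U$.

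Conversely, suppose there is no obstruction. This property passes to subfamilies, so it suffices to treat $\mathcal Q$. A vertex $x$ of $P(\mathcal Q)$ is rational. Hence $x=\frac1N\sum_{i=1}^N\mathbf 1_{S_i}$ for some $N$ and some stable sets $S_i$ of $G'$. For this $N$, choose a representation maximizing the number of pairs $(Q,i)$ with $Q\cap S_i\neq\emptyset$.

Assume that $|Q^*\cap S_i|\ge2$ for some $Q^*\in\mathcal Q$. Since $x$ satisfies this row, some $S_j$ misses $Q^*$. Let $U\in\mathcal U$ be the symmetric difference of $S_i$ and $S_j$. Consider the matrix with columns $U$ whose rows are the edges of $G'[U]$ and the sets $Q\cap U$. It is balanced: a forbidden submatrix would decompose into cycles, and an odd one among them would be an obstruction.

Let $U_1,U_2$ be the color classes given by Berge's theorem. Replace $S_i,S_j$ by $(S_i\cap S_j)\cup U_1$ and $(S_i\cap S_j)\cup U_2$. These sets are stable in $G'$, and $x$ is unchanged. A row meeting $S_i\cap S_j$ still meets both sets. Any other row $Q$ now meets $\min\{2,|Q\cap U|\}$ of them, which is at least as many as before. For $Q^*$ the number rises from one to two, contradicting maximality.

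So every $\mathbf 1_{S_i}$ lies in $P(\mathcal Q)$, and the vertex $x$ is integral. □

The sufficient condition in [2, Corollary 3] requires every odd induced cycle of the full conflict graph to lie in $G'$. By Lemma 1, this rules out obstructions. Our condition is strictly weaker, as one linking row with three ones and no convexified row shows.

## 6. Discussion

For the edge formulation, a Dantzig–Wolfe relaxation is close to the integer hull if and only if its half-integral points are, uniformly over all graphs. This settles the order of the cycle length at which the reformulations proposed in [2] become nearly exact in the worst case. It does not make them tractable. After adding a node adjacent to all others, every edge lies in a triangle, so convexifying the triangles already leaves an NP-hard subproblem.

The exact rates remain open. For small $\eta$, the worst gap lies between the orders $\eta\ln(1/\eta)$ and $\eta^{1/3}$. For $\ln n\le r\le\sqrt n$, it lies between the orders $(\ln n)/r$ and $\min\{((\ln n)/r)^{1/3},(\ln n)/\sqrt r\}$. For set packing, Theorem 7 concerns all subsets of the linking rows at once, and we do not characterize exactness for one fixed family.
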